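\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,bm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\X}{\bm{X}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title[Nash errors in long range games]{Nash errors in long range games: exponentially small without conjugate times, of every polynomial order across folds with public signals}
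\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the finite state games with position dependent interaction of Albertini and Dai Pra. They showed that an equilibrium of the limit {\em long range game} induces a quasi-Nash equilibrium for $N$ players, with no rate and possibly with exceptional players. We prove the following. a) If the data are differentiable along the equilibrium and the linearized system has no conjugate time, the equilibrium is approached by Markov feedbacks whose Nash error is at most $e^{-cN}$ for every player. Neither monotonicity nor a rate of convergence of the data is needed, and bounded pair interactions need only converge in cut norm. b) For feedbacks with bounded rates, the order $N$ of the exponent cannot be improved in general. c) For smooth data converging at a polynomial rate, an equilibrium with positive rates and densities, whose conjugate times are interior simple folds, is approached with error $O(N^{-k})$ for every $k$, provided the players observe finitely many public random signals.
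\end{abstract}

\maketitle

\section{Introduction}

Consider $N$ players, each having a state $x_i$ in a finite set and a fixed position $u_i$, whose costs are coupled by terms such as
\begin{equation}\label{pair}
\frac{1}{N-1}\sum_{j:j\neq i}K^N(u_i,u_j)f(x_i,x_j).
\end{equation}
A constant weight $K^N$ gives a mean field game (\cite{LL,HMC}), a continuous one gives a Kac interaction, and the adjacency matrix of a dense graph gives a graphon game. Albertini and Dai Pra \cite{ADP} treat these and more general interactions together, and call the limit model a {\em long range game}. Their main result is an Approximation Theorem: if everybody uses the feedback of an equilibrium of the limit, then all players except a fraction $\delta_N$ gain at most $\e_N$ by deviating, and $\e_N,\delta_N\to0$. They leave open the size of these errors, and expect that a feedback reacting to the whole population does better.

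The bounds we know for such errors are polynomial. The classical order is $N^{-1/2}$; see \cite{HMC}, and \cite{CF} for finite state spaces. For linear-quadratic mean field games the order $N^{-1}$ is obtained in \cite{HY}. For graphon games we refer to \cite{CH,ACL,CK,LS}; under mere cut norm convergence, the results of \cite{CK,LS} concern most players or the average player. The recent papers \cite{DT,Dj} obtain errors that vanish uniformly in the initial state, and extensions to moderate interactions with common noise.

If the master equation of a mean field game has a smooth solution, the limit equilibrium is unique and {\em exact} Nash equilibria converge to it (\cite{CDLL,BC,CP}; see \cite{CJR} for heterogeneous monotone diffusions). When there are several equilibria, the $N$-player Nash system may select just one of them (\cite{CDFP}). It is then natural to ask how small the Nash error can be near a {\em prescribed} equilibrium.

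Our answer is in terms of {\em conjugate times}, the initial times at which the linearized equilibrium system loses uniqueness. We let the costs converge uniformly, up to a bounded pair interaction that vanishes in cut norm.
\begin{itemize}
\item[a)] If the data are differentiable along the equilibrium and there is no conjugate time, suitable Markov feedbacks approach the equilibrium with $\e_N\le e^{-cN}$ and $\delta_N=0$. This holds however slowly positions and costs converge (Theorem \ref{th:exp}).
\item[b)] For some of these equilibria, no feedbacks with bounded rates approach them with an error below $e^{-CN}$ (Theorem \ref{th:opt}).
\item[c)] Suppose that the data are smooth and converge at a polynomial rate, that the equilibrium has positive rates and densities, and that its conjugate times are simple folds in $(0,T)$. Then strategies using finitely many public signals achieve $\e_N=O(N^{-k})$ and $\delta_N=0$, for any $k$ (Theorem \ref{th:fold}).
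\end{itemize}

For a) we alter the costs far from the equilibrium, and take the exact Nash equilibrium of the altered game. The alteration is designed to make its own region exponentially unlikely. For c) we draw a lottery shortly after each conjugate time. With a small probability, which depends on the current fluctuation, it sends the population to a second equilibrium branching from the fold. This dependence removes the singularity. The construction is then repeated on the second equilibrium, and each repetition gains a power of $N$.

Several ingredients come from earlier work. The comparison of the Nash system with an approximate solution is the method of \cite{CDLL,BC,CP}. It is localized near a regular trajectory in \cite{CDFP} and, for mean field control, in \cite{CS}. Uniqueness for the linearized system is the notion of stability of \cite{BrC}. Random switching between equilibria appears in the weak equilibria of \cite{La}, and exogenous signals are used in \cite{LF} to approximate them. The second branch at a fold comes from the argument of \cite{CR}.

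Our theorems do not contain that of \cite{ADP}, which needs no differentiability, applies to every equilibrium and uses decentralized strategies. Ours observe the whole configuration.

Section 2 describes the $N$-player game, and Section 3 the limit game and its conjugate times. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 contains the proofs.

\section{The $N$-player game}

The model is that of \cite{ADP}. The state space is $\Sigma=\{1,\dots,d\}$. Functions and measures on $\Sigma$ are vectors of $\R^d$, whose basis is $(\delta_x)$. For $f\in\R^d$ we set $\nabla f(x)=(f(y)-f(x))_{y\neq x}$. For a function $f$ on $\Sigma^N$, $\Delta^jf(\x)$ is the same difference taken in the variable $x_j$.

The players have distinct positions $u_i=u_i^N$ in a compact metric space $\UU$, and $\mu_N:=\frac1N\sum_i\delta_{u_i}$ converges weakly to a probability $\mu$. Their initial states are independent, with laws $m_0(u_i)$, where $m_0:\UU\to P(\Sigma)$ is continuous. A {\em feedback} for player $i$ is a measurable vector of jump rates $\alpha^i(t,\x)\in[0,\infty)^{\Sigma\setminus\{x_i\}}$. Under $\ba=(\alpha^i)$, the configuration $\X_t=(X_i(t))$ is the Markov chain with generator $\sum_j\alpha^j\cdot\Delta^j$. Player $i$ pays
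\[
J_i(\ba)=\E\Big[\int_0^T\big[L(X_i(t),\alpha^i,u_i)+F^i_N(\X_t)\big]dt+G^i_N(\X_T)\Big].
\]

\begin{defn}
The Nash error of $\ba$ is $\e(\ba)=\max_i\big(J_i(\ba)-\inf_\beta J_i([\ba^{-i};\beta])\big)$. Here $[\ba^{-i};\beta]$ means that player $i$ alone changes strategy, and $\beta$ ranges over all predictable intensities.
\end{defn}

Thus a bound on $\e(\ba)$ corresponds to $\delta_N=0$ in \cite{ADP}. In Theorem \ref{th:fold}, and only there, we allow {\em public signals}. These are finitely many independent uniform variables, independent of all other randomness and revealed to everybody at fixed times. They enter neither costs nor dynamics. Strategies and deviations may then depend on the past signals and on the past trajectory.

Let $m^{N,i}_{\x}=\frac1{N-1}\sum_{j\ne i}\delta_{(u_j,x_j)}$, and let $\mathcal P_\mu$ be the set of probabilities on $\UU\times\Sigma$ with first marginal $\mu$. The following three assumptions hold throughout.

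\medskip\noindent
{\em Assumption 1}. $L$ and $\nabla_aL$ are continuous and, for some $\gamma>0$,
\[
L(x,a',u)\ge L(x,a,u)+\nabla_aL(x,a,u)\cdot(a'-a)+\gamma|a'-a|^2 .
\]

\noindent
{\em Assumption 2}. The limit costs $F,G:\Sigma\times P(\UU\times\Sigma)\times\UU\to\R$ are bounded, and their restrictions to $\Sigma\times\mathcal P_\mu\times\UU$ are continuous.

\medskip\noindent
{\em Assumption 3}. For $Q=F,G$,
\[
Q^i_N(\x)=Q(x_i,m^{N,i}_{\x},u_i)+\frac1N\sum_{j}E_Q^{ij}(x_i,x_j)+e^i_Q(\x),
\]
where the $d\times d$ matrices $E_Q^{ij}$ and the functions $e_Q^i$ are bounded uniformly in $N$, $E_Q^{ii}=0$, and
\[
\eta_N:=\sum_{Q=F,G}\Big(\|E_Q\|_{\infty\to1}+\frac1N\sum_i\|e^i_Q\|_\infty\Big)\to0 .
\]
Here $\|E\|_{\infty\to1}=\max_{|f^j|\le1}\frac1N\sum_i|\frac1N\sum_jE^{ij}f^j|$, which is equivalent to the cut norm (\cite{Lo}, Lemma 8.11). Assumption 3 lies between Assumptions 5(a) and 5(b) of \cite{ADP}.

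\section{Long range game: conjugate times}

Set $H(x,p,u)=-\min_{a\ge0}[a\cdot p+L(x,a,u)]$. By uniform convexity the minimizer $a^*(x,p,u)$ is unique, continuous, and uniformly Lipschitz in $p$. Moreover $D_pH=-a^*$ and
\begin{equation}\label{gap}
L(x,a,u)+a\cdot p+H(x,p,u)\ge\gamma|a-a^*(x,p,u)|^2 .
\end{equation}
An {\em equilibrium} of the long range game is a solution $(V,m)$ of
\begin{equation}\label{MFG}
\begin{aligned}
&-\dot V(t,x,u)+H(x,\nabla V(t,x,u),u)=F(x,m(t),u), && V(T,x,u)=G(x,m(T),u),\\
&\dot m(t,u)=\Gamma(t,u)^\top m(t,u), && m(0,u)=m_0(u).
\end{aligned}
\end{equation}
Here $m(t)=m(t,u)\mu(du)$, and
\[
\alpha^*(t,x,u)=a^*(x,\nabla V(t,x,u),u),\qquad(\Gamma(t,u)f)(x)=\alpha^*(t,x,u)\cdot\nabla f(x).
\]
Equilibria exist by \cite{ADP}. Both $V$ and $m$ are continuous in $(t,u)$, since they solve differential equations depending continuously on $u$. The next assumption refers to a given equilibrium.

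\medskip\noindent
{\em Assumption 4(a)}. For $dt\otimes\mu$-almost every $(t,u)$ and every $x$, the derivative $D_pa^*(x,\cdot,\cdot)$ exists and is continuous near $(\nabla V(t,x,u),u)$.

\medskip\noindent
{\em Assumption 4(b)}. There are bounded measurable matrix kernels $\sF(t,u,v)$ and $\sG(u,v)$, continuous at $dt\otimes\mu\otimes\mu$-almost every point, such that for all $t,x,u$ and all $\nu\in P(\UU\times\Sigma)$, writing $\rho=\nu-m(t)$,
\[
\Big|F(x,\nu,u)-F(x,m(t),u)-\int\sF_{xy}(t,u,v)\rho(dv,dy)\Big|\le\|\rho\|_\TT\,\omega(\|\rho\|_\TT),
\]
and the same holds for $G,\sG$ at $t=T$. Here $\|\rho\|_\TT=\sup_{g\in\TT}|\int g\,d\rho|$ for some compact subset $\TT$ of $\XX:=C(\UU;\R^d)$, and $\omega$ is nondecreasing with $\omega(0+)=0$.

\medskip
Let $\mathcal O$ be the open set of the points $(t,u)$ described in 4(a). Put $A(t,x,u)=-D_pa^*(x,\nabla V(t,x,u),u)$ on $\mathcal O$, and $A=0$ elsewhere. Define bounded, symmetric, nonnegative definite matrices $B_x$ and $B$ by
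\[
g\cdot B_x(t,u)f=\nabla g(x)\cdot A(t,x,u)\nabla f(x),\qquad B(t,u)=\sum_xm_x(t,u)B_x(t,u).
\]
On $L^2(\mu;\R^d)$ we regard $\sF(t),\sG$ as integral operators and $\Gamma(t),B(t)$ as multiplication operators. The linearization of \eqref{MFG} is
\begin{equation}\label{lin}
-\dot\phi=\Gamma\phi+\sF\rho,\qquad\dot\rho=\Gamma^\top\rho-B\phi .
\end{equation}

\begin{defn}
A time $s\in[0,T)$ is conjugate if \eqref{lin} has a nonzero solution on $[s,T]$ with $\rho(s)=0$ and $\phi(T)=\sG\rho(T)$.
\end{defn}

\begin{prop}\label{prop:mon}
Under Assumption 4, suppose that $\langle\sF(t)\rho,\rho\rangle\ge0$ and $\langle\sG\rho,\rho\rangle\ge0$ for all $t$ and all $\rho$ with $\sum_x\rho_x\equiv0$. Then there is no conjugate time. This applies in particular if $F,G$ are Lasry--Lions monotone on $\mathcal P_\mu$ and $m_0$ has positive entries.
\end{prop}

To deal with equilibria that do have conjugate times we need more regularity.

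\medskip\noindent
{\em Assumption 5}. $\UU$ is contained in a Euclidean space, $m_0$ is Lipschitz, and $L$ is $C^\infty$ in $(a,u)$ where $a$ has positive entries. For $Q=F,G$,
\[
Q(x,\nu,u)=\Phi_Q\Big(x,\int K(u,v,y)\,\nu(dv,dy),u\Big),
\]
with $K$ Lipschitz and vector valued, and $\Phi_Q$ of class $C^\infty$. Finally $W_1(\mu_N,\mu)+\eta_N=O(N^{-\tau_0})$ for some $\tau_0\in(0,1/3]$, where $W_1$ is the Wasserstein distance.

\medskip
Call an equilibrium {\em positive} if all entries of $m(t,u)$ and $\alpha^*(t,x,u)$ are positive. Under Assumption 5, $a^*$ is smooth near a positive equilibrium, by the implicit function theorem. Hence Assumption 4 holds, and \eqref{MFG} is locally a smooth differential equation in $\XX\times\XX$.

For $\zeta\in\XX$ near $\bar\zeta=m(T,\cdot)$, let $(V^\zeta,m^\zeta)$ be its backward solution with $m^\zeta(T)=\zeta$ and $V^\zeta(T)=G(\cdot,\zeta\mu,\cdot)$. Put $Z(t,\zeta)=D_\zeta m^\zeta(t)$ and $Z(t)=Z(t,\bar\zeta)$. This is a Fredholm operator of index zero, and it fails to be invertible exactly at the conjugate times (see \eqref{fund} below).

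\begin{defn}\label{def:fold}
A conjugate time $s$ is a simple fold if $\ker Z(s)$ is spanned by one vector $\chi$ and, for a nonzero functional $\ell$ vanishing on the range of $Z(s)$,
\[
\ell\big(\dot Z(s)\chi\big)\neq0,\qquad\ell\big(D^2_\zeta m^{\zeta}(s)|_{\zeta=\bar\zeta}[\chi,\chi]\big)\ne0 .
\]
An equilibrium is of fold type if it is positive, its initial time is not conjugate, and all its conjugate times are simple folds.
\end{defn}

\section{The Approximation Theorems}

We say that strategy vectors $\ba^N$ {\em approach} the equilibrium $(V,m)$ if
\begin{equation}\label{approach}
\frac1N\sum_i\E\int_0^T\big|\alpha^{N,i}-\alpha^*(t,X_i(t),u_i)\big|\,dt\to0 .
\end{equation}
To interpret this, construct $\X$ and the system of independent players using $\alpha^*$ from the same initial states and Poisson measures. The expected fraction of players whose two trajectories differ is at most a constant times the left side of \eqref{approach}. In particular, the empirical measure of positions and states at time $t$ tends to $m(t)$ in probability.

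\begin{thm}\label{th:exp}
Suppose Assumptions 1--3 hold, and let $(V,m)$ be an equilibrium that satisfies Assumption 4 and has no conjugate time. Then there are $c>0$ and feedback vectors $\ba^N$, with uniformly bounded rates, which approach $(V,m)$ and satisfy
\[
\e(\ba^N)\le e^{-cN}\qquad\text{for all large }N .
\]
The constant $c$ depends only on the limit game, the equilibrium and the uniform bound in Assumption 3.
\end{thm}

\begin{thm}\label{th:opt}
There are a game and an equilibrium satisfying the hypotheses of Theorem \ref{th:exp} with the following property. If feedback vectors $\ba^N$ with uniformly bounded rates approach this equilibrium, then $\e(\ba^N)\ge e^{-CN}$ for some $C$ and all large $N$.
\end{thm}

\begin{thm}\label{th:fold}
Suppose Assumptions 1--3 and 5 hold, and let $(V,m)$ be an equilibrium of fold type. For every $k$ there are strategy vectors $\ba^N$, with uniformly bounded rates and a number of public signals independent of $N$, which approach $(V,m)$ and satisfy $\e(\ba^N)=O(N^{-k})$.
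\end{thm}

\begin{rem}
In Theorem \ref{th:exp}, slow convergence of the data affects the speed in \eqref{approach} and the meaning of ``large $N$'', but not the exponent. We do not know whether the signals or the fold condition can be removed from Theorem \ref{th:fold}.
\end{rem}

\section{Examples}

\subsection{Pair interactions}
Let $F(x,\nu,u)=\int K(u,v)f(x,y)\nu(dv,dy)$, and similarly for $G$. Suppose $K$ is continuous or, more generally, satisfies conditions (a) and (b) of \cite{ADP}, Section 5.1. These imply Assumption 2 and almost everywhere continuity of $K$. So Assumption 4(b) holds at every equilibrium, with $\omega=0$.

Assumption 3 holds with $\eta_N=0$ for sampled positions and for Kac interactions. Now take $u_i=i/N$ and the costs \eqref{pair}, with $K^N$ uniformly bounded and converging to $K$ in cut norm. Then Assumption 3 holds with $E^{ij}=\frac N{N-1}(K^N-K)(u_i,u_j)f$ for $i\ne j$, because the step function sampled from $K$ converges to $K$ in $L^1$. Thus Theorem \ref{th:exp} applies to the equilibria satisfying 4(a) and having no conjugate time in Examples 1--3 of \cite{ADP}, including almost every realization of the generalized Erd\H{o}s--R\'enyi graphs.

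Vanishing rates are allowed. For $L=|a|^2/2$, Assumption 4(a) says that $V(t,x,u)\neq V(t,y,u)$ for $x\ne y$ and almost every $(t,u)$.

\subsection{A two state model}\label{sec:two}
The following is a variant of the model of \cite{CDFP}. Let $\Sigma=\{-1,1\}$, $\UU=[0,1]$, $u_i=i/N$, $\eta_N=0$, and
\[
L=\tfrac12(a-1)^2,\qquad F=0,\qquad G(x,\nu,u)=-x\,g\Big(\int y\,\nu(dv,dy)\Big),\qquad g(r)=\tfrac13\tanh(Jr).
\]
Let $M=m_1-m_{-1}$, with initial value $M_0$ independent of $u$, and let $D=V(t,-1,u)-V(t,1,u)$. While $|D|<1$ the optimal flip rate is $1-xD$, and \eqref{MFG} reads
\[
\dot D=2D,\qquad D(T)=2g\Big(\int M(T)\,d\mu\Big),\qquad\dot M=-2M+2D .
\]
Hence $|D|\le2/3$ at all times. With $\vartheta(t)=1-e^{-4(T-t)}$ we obtain
\begin{equation}\label{two}
e^{-2(T-t)}M(t,u)=M(T,u)-\vartheta(t)\,g\Big(\int M(T)\,d\mu\Big).
\end{equation}
Equilibria therefore correspond to the roots $r=M(T)$ of $r-\vartheta(0)g(r)=e^{-2T}M_0$. Differentiating \eqref{two} shows that $s$ is conjugate if and only if $\vartheta(s)g'(r)=1$. It is then a simple fold if and only if $g''(r)\neq0$.

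Suppose $J\vartheta(0)>3$ and $|M_0|$ is small, so that there are three roots. The outer two satisfy $\vartheta(0)g'(r)<1$. They have no conjugate time, and Theorem \ref{th:exp} applies to both. The middle one has exactly one conjugate time, in $(0,T)$, and Theorem \ref{th:fold} applies to it when $M_0\ne0$.

\section{Proofs}

Constants $C,c>0$ and the symbol $O(\cdot)$ are uniform in $N$, in the player, in time and in the configuration. A superscript $j$ on a function of the position means evaluation at $u_j$. We abbreviate $\bar\alpha^j=\alpha^*(t,x_j,u_j)$, $a^{*j}(p)=a^*(x_j,p,u_j)$ and $H^j(p)=H(x_j,p,u_j)$. For $v=(v^i(t,\x))_{i\le N}$ set
\[
\mathcal N^i(v)=\partial_tv^i-H^i(\Delta^iv^i)+\sum_{j\ne i}a^{*j}(\Delta^jv^j)\cdot\Delta^jv^i .
\]
We use the following standard verification result.

\begin{lem}\label{lem:ver}
Replace $F^i_N,G^i_N$ by measurable costs $f^i(t,\x),g^i(\x)$ bounded by $C_0$.
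\begin{itemize}
\item[(i)] If the players $j\ne i$ use bounded feedbacks $\alpha^j$, the equation
\[
\partial_tv^i-H^i(\Delta^iv^i)+\sum_{j\neq i}\alpha^j\cdot\Delta^jv^i+f^i=0,\qquad v^i(T)=g^i,
\]
has a unique solution. The feedback $\hat\alpha^i=a^{*i}(\Delta^iv^i)$ costs $\E v^i(0,\X_0)$, and any predictable $\beta$ costs at least $\gamma\E\int_0^T|\beta-\hat\alpha^i|^2dt$ more.
\item[(ii)] The Nash system $\mathcal N^i(v)+f^i=0$, $v^i(T)=g^i$, has a unique solution, and the feedbacks $a^{*i}(\Delta^iv^i)$ form an exact Nash equilibrium.
\end{itemize}
In both cases $v^i$ and $a^{*i}(\Delta^iv^i)$ are bounded in terms of $C_0$, $T$ and $L$ only.
\end{lem}

\begin{proof}
These are locally Lipschitz differential equations. Write $-H^i(\Delta^iv^i)=-H^i(0)+\tilde a\cdot\Delta^iv^i$, where $\tilde a=\int_0^1a^{*i}(r\Delta^iv^i)dr$ has nonnegative entries. The Feynman--Kac formula gives $|v^i|\le C_0+T(C_0+\sup|H(\cdot,0,\cdot)|)$, so solutions are global. The rest follows from \eqref{gap} and Dynkin's formula, which applies because an intensity of finite cost is square integrable.
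\end{proof}

\subsection{Proof of Proposition \ref{prop:mon}}
Let $(\phi,\rho)$ solve \eqref{lin} with $\rho(s)=0$ and $\phi(T)=\sG\rho(T)$. Since $\Gamma$ and $B$ annihilate constant vectors, $\sum_x\rho_x\equiv0$. Integrating the derivative of $\langle\phi,\rho\rangle$ gives
\[
\langle\sG\rho(T),\rho(T)\rangle+\int_s^T\big(\langle\sF\rho,\rho\rangle+\langle B\phi,\phi\rangle\big)dt=0 .
\]
All terms are nonnegative, so $B\phi=0$. Hence $\rho=0$, and then $\phi=0$. If $m_0$ is positive, $m$ is bounded below, so $m(t)+h\rho\mu\in\mathcal P_\mu$ for small $h$ and bounded $\rho$ with zero sum. Divide the monotonicity inequality for this measure and $m(t)$ by $h^2$, and let $h\to0$. This gives the required sign for bounded $\rho$, and density gives it in general. \qed

\subsection{Proof of Theorem \ref{th:exp}}
The proof rests on four lemmas. A block matrix $M=(M^{ij})$ acts on $L^2(\mu_N;\R^d)$ by $(Mf)^i=\frac1N\sum_jM^{ij}f^j$, and $\|M\|$ is its operator norm. The operators $\Gamma_N,B_N$ multiply $f^j$ by $\Gamma^j,B^j$. Put
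\[
\sF_N^{ij}(t)=\sF(t,u_i,u_j)+E_F^{ij},\qquad\sG_N^{ij}=\sG(u_i,u_j)+E^{ij}_G .
\]
By Skorokhod's theorem, fix random variables $U_N\to U$ almost surely, with laws $\mu_N$ and $\mu$.

\begin{lem}\label{lem:ric}
For large $N$ the Riccati equation
\begin{equation}\label{ric}
\dot P_N+\Gamma_NP_N+P_N\Gamma_N^\top-P_NB_NP_N+\sF_N=0,\qquad P_N(T)=\sG_N,
\end{equation}
has a solution on $[0,T]$, and $|P^{ij}_N|+|\dot P^{ij}_N|\le C$.
\end{lem}

\begin{proof}
{\em Step 1: the limit equation.} Let $R(t,u)$ solve $\dot R=-\Gamma R$, $R(T)=I$. It is the transition matrix from $t$ to $T$, and $R,R^{-1}$ are bounded and continuous. The operator solution $(\Psi,Z)$ of \eqref{lin} with final value $(\sG,I)$ satisfies
\begin{equation}\label{fund}
\Psi(t)=R(t)\Big[\sG+\int_t^TR^{-1}\sF Z\Big],\qquad Z(t)=R(t)^{-\top}\Big[I+\int_t^TR^\top B\Psi\Big].
\end{equation}
So $\Psi(t)$ is Hilbert--Schmidt, and $Z(t)$ is an invertible operator plus a compact one. By definition, $Z(t)$ has a nontrivial kernel exactly when $t$ is conjugate. The Fredholm alternative shows that $Z(t)$ is invertible on $[0,T]$. Hence $P=\Psi Z^{-1}$ is a continuous Hilbert--Schmidt solution of \eqref{ric} without the subscripts $N$.

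{\em Step 2: the operator norm.} Split two unit vectors of $L^2(\mu_N;\R^d)$ according to whether their modulus exceeds $r$. This gives $\|E_Q\|\le r^2\|E_Q\|_{\infty\to1}+C/r$ for all $r>0$, so $\|E_Q\|\to0$.

Composing kernels and multipliers with $U_N$ or $U$, we regard all operators as acting on the $L^2$ space of one probability space. This preserves products and norms. The difference $Y=P_N-P$ satisfies
\[
-\dot Y=\Gamma_NY+Y\Gamma_N^\top-YB_NP_N-PB_NY+\mathcal E_N,
\]
where
\[
\mathcal E_N=(\Gamma_N-\Gamma)P+P(\Gamma_N-\Gamma)^\top-P(B_N-B)P+\sF_N-\sF .
\]
The functions $\Gamma,B,\sF,\sG$ are bounded and almost everywhere continuous, and $P$ has a square integrable kernel. Dominated convergence and $\|E_Q\|\to0$ give $\|Y(T)\|+\int_0^T\|\mathcal E_N\|\to0$. By Gronwall's lemma, $\|Y\|=o(1)$ uniformly on any final interval where $\|Y\|\le1$. So for large $N$ the solution extends to $[0,T]$, with $\|P_N\|\le\sup_t\|P\|+1$.

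{\em Step 3: the entries.} Let $\|M\|_r=\max_i(\frac1N\sum_j|M^{ij}|^2)^{1/2}$, and let $\|M\|_c$ be the same norm for columns. Then
\[
\|MB_NM\|_r\le C\|M\|_r\|M\|,\quad\|MB_NM\|_c\le C\|M\|\|M\|_c,\quad|(MB_NM)^{ij}|\le C\|M\|_r\|M\|_c .
\]
Gronwall's lemma applied to \eqref{ric} bounds first $\|P_N\|_r$ and $\|P_N\|_c$, and then $\max_{ij}|P_N^{ij}|$. The equation itself now bounds $\dot P_N^{ij}$.
\end{proof}

Our approximate solution of the Nash system is
\begin{equation}\label{W}
W^i(t,\x)=V^i(t,x_i)+\delta_{x_i}\cdot\psi^i,\qquad\psi(t,\x)=P_N(t)\xi(t,\x),\qquad\xi^j(t,\x)=\delta_{x_j}-m^j(t).
\end{equation}
Its error involves the quantities
\begin{align*}
b^i(t)&=\|e_F^i\|_\infty+\Big|\frac1N\sum_j\sF_N^{ij}(t)m^j(t)-\int\sF(t,u_i,v)m(t,v)\mu(dv)\Big|,\\
d_N&=\sup_t\|m(t,u)\mu_N(du)-m(t)\|_\TT,\\
\omega_N(t,r)&=\frac1N\sum_j\max_x\sup_{0<|p|\le r}\frac{|a^*(x,\nabla V^j(t,x)+p,u_j)-\alpha^*(t,x,u_j)+A^j(t,x)p|}{|p|},
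\end{align*}
and $b^i_G$, defined like $b^i(T)$ with $G$ in place of $F$. They are bounded, and
\begin{equation}\label{small}
d_N\to0,\qquad\frac1N\sum_i\Big(b^i_G+\int_0^Tb^i\Big)\to0,\qquad\lim_{r\to0}\limsup_{N}\int_0^T\omega_N(t,r)\,dt=0 .
\end{equation}
The first limit follows from the compactness of $\TT$. In the second, $E_Q$ and $e_Q$ contribute $O(\eta_N)$, and the rest vanishes by dominated convergence along $U_N\to U$. For the third, the summand tends to zero with $r$, locally uniformly in $(t,u_j)\in\mathcal O$. Since $(t,U)\in\mathcal O$ almost everywhere, Fatou's lemma gives the limit.

Next we define a weight measuring the distance from the equilibrium. Let $\sP_{s,t}$ be the transition operator of independent players with rates $\bar\alpha^j$, let $\bar{\mathcal L}$ be its generator, and let $\pi_t=\bigotimes_jm^j(t)$. Let $\Lip f$ be $N$ times the largest change of $f$ when one coordinate changes. By independence, $\Lip\sP_{s,t}f\le\Lip f$.

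Let $\mathcal V_t$ consist of the vectors $(P_N^{ij}(t)^\top\delta_x)_j$, for $i\le N$ and $x\in\Sigma$, and of the vectors $(g(u_j))_j$, for $g\in\TT$. For a number $\theta\in[N^{-1/3}+d_N,1]$, to be chosen later, set
\[
\Xi(\y)=\sup_t\sup_{\varphi\in\mathcal V_t}\Big|\frac1N\sum_jR^j(t)^{-1}\varphi^j\cdot\xi^j(T,\y)\Big|,\qquad\Theta(t,\cdot)=\theta+\sP_{t,T}\Xi .
\]
Then $\Lip\Theta\le C$ and $(\partial_t+\bar{\mathcal L})\Theta=0$. Also $\pi_t(\Theta(t,\cdot))=\bar\theta:=\theta+\pi_T(\Xi)$ for all $t$. Since $\sP_{t,T}\xi^j(T,\cdot)=R^j(t)^\top\xi^j(t,\cdot)$, Jensen's inequality yields
\begin{equation}\label{dom}
|\psi^i(t,\x)|+\|m^{N,i}_{\x}-m(t)\|_\TT\le C\,\Theta(t,\x).
\end{equation}
The vectors $(R^j(t)^{-1}\varphi^j)_j$ are uniformly bounded. In the maximum norm, those of the first kind have a $1/N$-net of size $CN^2$. Those of the second kind have, for each $r>0$, an $r$-net of size independent of $N$. Hoeffding's inequality and a union bound give $\pi_T(\Xi)\to0$.

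Call feedbacks {\em tame} if $|\alpha^j|\le C$ and $\frac1N\sum_j|\alpha^j-\bar\alpha^j|\le C\Theta$. Since $\Theta\ge1/N$, tameness survives when one player switches to any uniformly bounded feedback. The constants in the next two lemmas do not depend on $\theta$.

\begin{lem}\label{lem:conc}
Let $\X$ start from $\x$ at time $s$ and use feedbacks that are tame on $[s,T]$. For $t\ge s$, $\Lip f\le1$ and $0<r\le1$,
\begin{gather}
\E\,\Theta(t,\X_t)\le C\,\Theta(s,\x),\label{mean}\\
\PP\big(|f(\X_t)-\sP_{s,t}f(\x)|>C(\Theta(s,\x)+r)\big)\le4e^{-cNr^2}.\label{conc}
\end{gather}
If instead $\X_s$ has law $\pi_s$, then
\begin{equation}\label{conc2}
\PP\big(|f(\X_t)-\pi_t(f)|>C(\bar\theta+r)\big)\le Ce^{-cNr^2}.
\end{equation}
\end{lem}

\begin{proof}
Let $h(t',\cdot)$ be $\Theta(t',\cdot)$ or $\sP_{t',t}f$. The drift of $h(t',\X_{t'})$ is $\sum_j(\alpha^j-\bar\alpha^j)\cdot\Delta^jh$, which is $O(\Theta)$. Gronwall's lemma gives \eqref{mean}.

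The martingale part has jumps and predictable quadratic variation at most $C/N$. By Bernstein's inequality for martingales (\cite{vdG}), its maximal modulus exceeds $r$ with probability at most $2e^{-cNr^2}$. Outside these two events, Gronwall's lemma gives $\sup_{t'\le t}\Theta(t',\X_{t'})\le C(\Theta(s,\x)+r)$, and \eqref{conc} follows.

For \eqref{conc2}, apply the bounded differences inequality $\pi_s(|h-\pi_s(h)|>r\Lip h)\le2e^{-2Nr^2}$ (\cite{McD}) to both functions $h(s,\cdot)$.
\end{proof}

Define the residuals $\RR^i=\mathcal N^i(W)+F^i_N$ and $\RR^i_G=G^i_N-W^i(T)$.

\begin{lem}\label{lem:res}
There are functions $\Upsilon_t\ge0$ on $\Sigma^N$, with $\Upsilon_t+\Lip\Upsilon_t\le C$ and $\pi_t(\Upsilon_t)\le CN^{-1/7}$, and a constant $C_1$, such that
\begin{align*}
|\RR^i|&\le C_1b^i(t)+C\Theta\big[\Theta+\omega(C\Theta)+\omega_N(t,C\Theta)+\Upsilon_t\big]\quad\text{for a.e. }t,\\
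|\RR^i_G|&\le C_1b^i_G+C\Theta\big[\Theta+\omega(C\Theta)\big]\quad\text{at }t=T .
\end{align*}
\end{lem}

\begin{proof}
We use $1/N\le\Theta^2$ throughout. Assumptions 3 and 4(b), with \eqref{dom}, give
\begin{equation}\label{Fexp}
F^i_N(\x)-F(x_i,m(t),u_i)=\delta_{x_i}\cdot(\sF_N\xi)^i+O\big(b^i(t)+\Theta^2+\Theta\,\omega(C\Theta)\big).
\end{equation}
The same expansion for $G$ proves the second estimate.

From \eqref{W} we have $\Delta^iW^i=\nabla V^i(x_i)+\nabla\psi^i(x_i)+O(1/N)$. Therefore
\[
-H^i(\Delta^iW^i)=-H^i(\nabla V^i)+\bar\alpha^i\cdot(\Delta^iW^i-\nabla V^i)+O(\Theta^2).
\]
Combine this with the equation for $V$ and with the identity $(\partial_t+\bar{\mathcal L})\xi^j=(\Gamma^j)^\top\xi^j$. We obtain
\begin{multline}\label{r1}
\partial_tW^i-H^i(\Delta^iW^i)+\sum_{j\ne i}\bar\alpha^j\cdot\Delta^jW^i\\
=-F(x_i,m(t),u_i)+\delta_{x_i}\cdot\big((\dot P_N+\Gamma_NP_N+P_N\Gamma_N^\top)\xi\big)^i+O(\Theta^2).
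\end{multline}
For $j\neq i$ we have $\Delta^jW^i=\frac1N\nabla\big((P_N^{ij})^\top\delta_{x_i}\big)(x_j)$. By the definitions of $B_x$ and $\omega_N$,
\begin{equation}\label{r2}
\sum_{j\ne i}\big(a^{*j}(\Delta^jW^j)-\bar\alpha^j\big)\cdot\Delta^jW^i=-\delta_{x_i}\cdot\frac1N\sum_jP_N^{ij}B^j_{x_j}\psi^j+O\big(\Theta^2+\Theta\,\omega_N(t,C\Theta)\big).
\end{equation}
Add \eqref{Fexp}, \eqref{r1} and \eqref{r2}, and use \eqref{ric}. Apart from the error terms, what remains is $\delta_{x_i}\cdot\frac1N\sum_jP_N^{ij}(B^j-B^j_{x_j})\psi^j$. Its modulus is at most $\Theta\Upsilon_t$, where
\[
\Upsilon_t(\x)=\max_{i}\max_{\y\in\Sigma^N}\Big|\frac1N\sum_jP_N^{ij}(B^j-B^j_{x_j})\frac{\psi^j(t,\y)}{\Theta(t,\y)}\Big| .
\]
By \eqref{dom}, $\Upsilon_t+\Lip\Upsilon_t\le C$. Expanding $\psi^j(t,\y)$ gives
\[
\Upsilon_t(\x)\le\frac C\theta\max_{i,k}\Big|\frac1N\sum_jP_N^{ij}(B^j-B^j_{x_j})P_N^{jk}\Big| .
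\]
Under $\pi_t$ the summands are independent, bounded and centered. Hoeffding's inequality yields $\pi_t(\Upsilon_t)\le C\theta^{-1}\sqrt{\log N/N}\le CN^{-1/7}$.
\end{proof}

We now alter the game. Given $\kappa\in(0,1]$, set
\begin{equation}\label{theta}
\bar b^i=C_1\Big(b^i_G+\int b^i(t)\,dt\Big),\qquad\theta=N^{-1/3}+d_N+\frac1{\kappa N}\sum_i\bar b^i .
\end{equation}
By \eqref{small}, $\bar\theta\to0$. Let $\GG_t=\{\x:\Theta(t,\x)\le\varrho,\ \Upsilon_t(\x)\le\varrho\}$. By Lemma \ref{lem:res} and \eqref{small}, we can fix $\varrho>0$, independent of $N$, such that for large $N$
\begin{equation}\label{good}
\ind_{\GG_t}|\RR^i|\le C_1b^i(t)+\kappa_N(t)\Theta,\qquad\ind_{\GG_T}|\RR^i_G|\le C_1b^i_G+\kappa\Theta,
\end{equation}
where $\kappa_N$ is a deterministic function with $\int\kappa_N\le\kappa$. The {\em auxiliary game} has running costs $F_N^i-\ind_{\GG_t^c}\RR^i$ and final costs $G_N^i-\ind_{\GG_T^c}\RR_G^i$. These are bounded uniformly in $N$, $\kappa$ and $\varrho$. Let $v$ solve its Nash system, and put
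\[
\alpha^i=a^{*i}(\Delta^iv^i).
\]

\begin{lem}\label{lem:comp}
If $\kappa$ is a small enough constant, then for large $N$ we have $|v^i-W^i|\le\bar b^i+\Theta$ everywhere, and $\ba$ is tame.
\end{lem}

\begin{proof}
The difference $w^i=v^i-W^i$ has final value $\ind_{\GG_T}\RR^i_G$ and solves
\begin{equation}\label{weq}
\partial_tw^i+\tilde a^i\cdot\Delta^iw^i+\sum_{j\ne i}\alpha^j\cdot\Delta^jw^i=-\ind_{\GG_t}\RR^i-\sum_{j\ne i}\big(\alpha^j-a^{*j}(\Delta^jW^j)\big)\cdot\Delta^jW^i .
\end{equation}
Here $\tilde a^i=\int_0^1a^{*i}(\Delta^iW^i+r\Delta^iw^i)dr$ is a uniformly bounded feedback. Consider the continuous function
\[
z(t)=\max_{i,\x}\frac{(|w^i(t,\x)|-\bar b^i)^+}{\Theta(t,\x)},
\]
which satisfies $z(T)\le\kappa$. Changing one coordinate multiplies $\Theta$ by at most a constant, and $\frac1N\sum_j\bar b^j\le\kappa\Theta$. Hence
\[
\frac1N\sum_j|\Delta^jw^j|\le C(z(t)+\kappa)\Theta .
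\]
Since $|\Delta^jW^i|\le C/N$ for $j\ne i$, the last sum in \eqref{weq} obeys the same bound. Also $|\alpha^j-\bar\alpha^j|\le C(|\Delta^jw^j|+\Theta)$.

Suppose $z\le1$ on $[s,T]$. Then $[\ba^{-i};\tilde a^i]$ is tame on $[s,T]$, with constants independent of $\kappa$ and $\varrho$. Apply the Feynman--Kac formula to \eqref{weq}, and use \eqref{good} and \eqref{mean}. For $t\geq s$ this gives
\begin{equation}\label{FK}
|w^i(t,\x)|\le\bar b^i+C\,\Theta(t,\x)\Big(\kappa+\int_t^Tz\Big).
\end{equation}
By Gronwall's lemma, $z\le C_2\kappa$ on $[s,T]$, with $C_2\ge1$ independent of $\kappa$ and $s$. Take $\kappa=1/(2C_2)$. By continuity, $z\le1/2$ on all of $[0,T]$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exp}]
Fix $i$, and let $\beta$ be the best response to $\ba^{-i}$ in the original game. By Lemma \ref{lem:ver} it is a uniformly bounded feedback, so both $\ba$ and $[\ba^{-i};\beta]$ are tame. The means of $\Theta(t,\cdot)$ and $\Upsilon_t$ under $\pi_t$ tend to zero uniformly in $t$. Taking for $r$ a small multiple of $\varrho$ in \eqref{conc2}, we get under both strategy vectors
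\[
\sup_t\PP(\X_t\notin\GG_t)\le Ce^{-cN}\qquad\text{for large }N .
\]
So under both vectors the original and auxiliary costs of player $i$ differ by at most $Ce^{-cN}$. Since $\ba$ is an exact equilibrium of the auxiliary game, $\e(\ba)\le Ce^{-cN}$. The factor $C$ is absorbed by decreasing $c$.

By tameness and \eqref{mean}, the left side of \eqref{approach} is at most $C\bar\theta$, which tends to zero. Finally, the bounds in Lemma \ref{lem:ric} and the choices of $\kappa$ and $\varrho$ involve only the quantities named in the statement.
\end{proof}

\subsection{Proof of Theorem \ref{th:opt}}
Take the model of Section \ref{sec:two} with $M_0=0$ and $J\vartheta(0)>3$, and the equilibrium with $M(T)>0$. Let $v_\circ$ solve the Nash system of the $N$-player game, and let $\ba_\circ$ be the corresponding feedback vector. By uniqueness, $\ba_\circ$ is invariant under $\x\mapsto-\x$. So the event $\{\sum_iX_i(T)>0\}$ has probability at most $1/2$ under $\ba_\circ$. Under $\ba=\ba^N$ its probability tends to one. It therefore suffices to show that the two laws of $\X$ are within $e^{CN}\sqrt{\e}$ in total variation, where $\e=\e(\ba)$.

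Let $v^i$ and $\hat\alpha^i$ be the value and the best response of player $i$ against $\ba^{-i}$. Lemma \ref{lem:ver} gives $\gamma\E\int_0^T|\alpha^i-\hat\alpha^i|^2dt\le\e$. The chain can start at $\x$ and never jump, so $\PP(\X_t=\x)\ge e^{-CN}$ for all $t$ and $\x$. Therefore
\[
\int_0^T\max_{i,\x}|\alpha^i-\hat\alpha^i|\,dt\le e^{CN}\sqrt\e .
\]
Now $v$ solves the Nash system with the additional source $\sum_{j\ne i}(\alpha^j-\hat\alpha^j)\cdot\Delta^jv^i$. On bounded sets, that system is $CN$-Lipschitz in the maximum norm. Gronwall's lemma gives $\|v-v_\circ\|_\infty\le e^{CN}\sqrt\e$, and hence
\[
\int_0^T\max_{i,\x}|\alpha^i-\alpha^i_\circ|\,dt\le e^{CN}\sqrt\e .
\]
When the two chains are driven by the same noise, they separate with probability at most $N$ times this integral. This proves the bound in total variation. \qed

\subsection{Proof of Theorem \ref{th:fold}}
In this proof equilibria are defined on intervals $[t_0,T]$ and have a Lipschitz initial law. The first lemma shows that jumps of rank one remove the singularities of the Riccati equation. We write $(f\otimes g)h=\langle g,h\rangle f$.

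\begin{lem}\label{lem:fold}
Let $(V,m)$ be of fold type on $[t_0,T]$. There are times $t_0<t_1<\dots<t_n<T$, equilibria $(V_l,m_l)$ of fold type on $[t_l,T]$ with $m_l(t_l)=m(t_l)$, and functions $\lambda_l\in\XX$, with the following property. Put $D_l=V_l(t_l)-V(t_l)$. Then the limit Riccati equation, with $P(T)=\sG$ and jumps
\[
P(t_l-)=P(t_l)+D_l\otimes\lambda_l,
\]
has a piecewise continuous Hilbert--Schmidt solution on $[t_0,T]$.
\end{lem}

\begin{proof}
By \eqref{fund}, $\Psi(t)=D_\zeta V^\zeta(t)|_{\bar\zeta}$ has a continuous kernel, and $Z(t)$ is an invertible continuous multiplier plus an operator with continuous kernel. An operator of the latter form is invertible on $\XX$ if and only if it is invertible on $L^2$. Its inverse and its adjoint have the same form.

{\em Step 1: a scalar test for invertibility.} Let $s$ be a conjugate time. Normalize $\langle\chi,\chi\rangle=1$ and $\ell(f)=1$, where $f=\dot Z(s)\chi$. Let $\chi^\perp=\{y\in\XX:\langle\chi,y\rangle=0\}$. For operators $Y$ near $Z(s)$, the equation
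\[
Y(\chi+y)=\sigma f
\]
has a unique solution $(y,\sigma)\in\chi^\perp\times\R$. The number $\sigma=\sigma(Y)$ depends smoothly on $Y$ and vanishes exactly when $Y$ is not invertible. Its differential at $Z(s)$ is $Y'\mapsto\ell(Y'\chi)$. The reflection $S=I-2\chi\otimes\chi$ satisfies $Z(s)S=Z(s)$ and
\begin{equation}\label{flip}
\sigma(YS)=-\sigma(Y).
\end{equation}
The derivative of $\sigma(Z(t))$ at $s$ equals $1$. So there is $\delta>0$ such that $\sigma(Y(t))$ is strictly increasing on $[s-\delta,s+\delta]$ for every curve $Y$ that is $C^1$-close to $Z$.

In particular conjugate times are isolated. They form a compact subset of $(t_0,T)$, so they are finitely many, $s_1<\dots<s_n$. We take their $\delta$-neighborhoods disjoint and inside $(t_0,T)$. For $\zeta$ near $\bar\zeta$, the singular times of $Z(\cdot,\zeta)$ lie near these. They are again simple folds, because the kernel and cokernel stay one dimensional and vary continuously.

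{\em Step 2: the second branch.} Following \cite{CR}, consider the equation
\[
h^{-1}\big(m^{\bar\zeta+h(\chi+y)}(t)-m(t)\big)=0,\qquad y\in\chi^\perp .
\]
Its left side extends smoothly to $h=0$ as $Z(t)(\chi+y)$, whose differential in $(t,y)$ at $(s,0)$ is invertible. We obtain smooth curves $t(h)$ and $\zeta(h)=\bar\zeta+h\chi+O(h^2)$, with $t(0)=s$ and $m^{\zeta(h)}(t(h))=m(t(h))$.

Let $\mathsf b\ne0$ be the second quantity in Definition \ref{def:fold}. Applying $\ell$ to the equation and differentiating at $h=0$ gives $t'(0)=-\mathsf b/2$. Consequently
\[
\frac d{dh}\,\sigma\big(Z(t(h),\zeta(h))\big)\Big|_{h=0}=t'(0)+\mathsf b=\mathsf b/2\ne0 .
\]
Choose a small $h\ne0$ with the sign that makes $t_*=t(h)>s$. Then $Z(t_*,\zeta(h))$ is invertible. The forward equation conserves mass at each position, and positivity is an open condition. So $(V^{\zeta(h)},m^{\zeta(h)})$ is an equilibrium of fold type on $[t_*,T]$. Its value differs from $V$ at $t_*$ by
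\[
D=h\Psi(s)\chi+O(h^2).
\]

{\em Step 3: the jump.} Let $(\phi_h,\rho_h)$ solve \eqref{lin} on $[t_0,T]$ with value $(D/h,0)$ at $t_*$. Since $Z(s)\chi=0$, it equals $(\Psi\chi,Z\chi)+O(h)$ in $C^1$. Given an operator solution $(\Psi_+,Z_+)$ of \eqref{lin}, define another by
\[
\Psi_-=(\Psi_+-2\phi_h\otimes\chi)S,\qquad Z_-=(Z_+-2\rho_h\otimes\chi)S .
\]
Note that $Z_-=Z_++2(\rho_h-Z_+\chi)\otimes\chi$, and similarly for $\Psi_-$.

Suppose the $C^1$ distance from $(\Psi_+,Z_+)$ to $(\Psi,Z)$ is a small enough multiple of $|h|$. Then $(\Psi_-,Z_-)$ is within $O(h)$ of $(\Psi,Z)$. Since $\sigma(Z(t_*))\ge c|h|$, we have $\sigma(Z_+)>0$ on $[t_*,s+\delta]$. Moreover $Z_-(t_*)=Z_+(t_*)S$. By \eqref{flip} and monotonicity, $\sigma(Z_-)<0$ on $[s-\delta,t_*]$.

Thus $\Psi_+Z_+^{-1}$ solves the Riccati equation on $[t_*,s+\delta]$, and $\Psi_-Z_-^{-1}$ solves it on $[s-\delta,t_*]$. At $t_*$,
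\[
\Psi_-Z_-^{-1}=\Psi_+Z_+^{-1}+D\otimes\lambda,\qquad\lambda=-\tfrac2h\big(Z_+(t_*)^{-1}\big)^*\chi\in\XX .
\]
Starting from $(\Psi,Z)$, perform this operation at $s_n,s_{n-1},\dots,s_1$, with $1\gg|h_1|\gg\dots\gg|h_n|$. When we reach $s_l$, the accumulated perturbation is $O(|h_{l+1}|)$, as required. Outside the $\delta$-neighborhoods, invertibility persists because all perturbations are small.
\end{proof}

We now set up an induction. Call a sequence {\em negligible} if it is $O(N^{-k})$ for every $k$. A sequence of random configurations $\bm Y$, one for each $N$, is {\em $\tau$-close} to a sequence of product laws $\pi$ if, for some $C$,
\[
\sup_{\Lip f\le1}\PP\big(|f(\bm Y)-\pi(f)|>CN^{-\tau}\big)\quad\text{is negligible.}
\]
For a strategy vector on $[t_0,T]$, let $J^i(\x)$ be the cost of player $i$ from the initial configuration $\x$. Let $\e^i(\x)\ge0$ be her largest gain from deviating.

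\begin{lem}\label{lem:ind}
Let $k\ge0$ be an integer, let $\tau\in(\tau_0/2,\tau_0]$, and let $(V,m)$ be of fold type on $[t_0,T]$. There are strategy vectors with uniformly bounded rates and a fixed finite set of signal times, and numbers $c^i\ge0$ with $\frac1N\sum_ic^i=O(N^{-\tau_0/2})$, such that for every $\bm Y$ that is $\tau$-close to $\pi_{t_0}$:
\begin{itemize}
\item[(i)] $\max_i\E\,\e^i(\bm Y)=O(N^{-k\tau_0/2})$;
\item[(ii)] $|J^i(\bm Y)-V^i(t_0,Y_i)|\le c^i$ for all $i$, outside an event of negligible probability.
\end{itemize}
When the initial law is $\pi_{t_0}$, these strategies approach $(V,m)$.
\end{lem}

\begin{proof}
By Assumption 5 and Gronwall's lemma, $V$ and $m$ are Lipschitz in $u$. We can take for $\TT$ the components of $K(u,\cdot,\cdot)$, $u\in\UU$, a set with $1/N$-nets of polynomial size. Hence
\begin{equation}\label{poly}
\omega(r)+\omega_N(t,r)\le Cr,\qquad d_N+\pi_T(\Xi)+\frac1N\sum_i\Big(b^i_G+\int b^i\Big)=O(N^{-\tau_0}),
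\end{equation}
where the bound on $\pi_T(\Xi)$ holds whenever $P_N$ has bounded, piecewise Lipschitz entries.

{\em The case $k=0$.} Use the feedbacks $\bar\alpha^i$. Then (i) holds because $\e^i\le C$. The difference $J^i(\x)-V^i(t_0,x_i)$ is the expected integral of $F_N^i-F(\cdot,m(t),u_i)$, plus the analogous final term. By Assumptions 3 and 4(b),
\[
|F_N^i-F(\cdot,m(t),u_i)|\le C\big(b^i(t)+N^{-1}+|(\sF_N\xi)^i|+\|m^{N,i}_{\x}-m(t)\|_\TT\big),
\]
and similarly for $G$. The last two terms have $\Lip\le C$ and $\pi_t$-mean $O(N^{-\tau_0})$. Applying $\sP_{t_0,t}$ and integrating in $t$ gives a function with $\Lip\le C$ and $\pi_{t_0}$-mean $O(N^{-\tau_0})$. Closeness and a union bound over $i$ give (ii), with $c^i=C(b_G^i+\int b^i)+N^{-\tau_0/2}$.

Assume now the lemma for $k$. Fix $\tau'\in(\tau_0/2,\tau)$ and set $q=N^{-\tau'}$. Take $t_l,V_l,m_l,D_l,\lambda_l$ from Lemma \ref{lem:fold}. The induction hypothesis, applied to $(V_l,m_l)$ with exponent $\tau'$, gives continuation strategies on $[t_l,T]$. Denote their associated quantities by $J^i_l,\e^i_l,c^i_l$.

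{\em Step 1: a shifted equilibrium.} Solve the equations \eqref{MFG} backward from a final density $\zeta$, imposing the jumps
\[
V^q(t_l-)=V^q(t_l)+qD_l .
\]
Since $Z(t_0)$ is invertible, the implicit function theorem gives a choice of $\zeta$ for which $m^q(t_0)=m(t_0)$ and $(V^q,m^q)=(V,m)+O(q)$ uniformly. The pair $(V^q,m^q)$ is Lipschitz in $u$, uniformly in $q$.

From now on $\bar\alpha,\Gamma,B,\sF,\sG,\xi,W,\Theta$ refer to $(V^q,m^q)$, and $\pi^q_t$ is its product law. Let $P_N$ solve \eqref{ric} with the jumps
\[
P_N^{ij}(t_l-)=P_N^{ij}(t_l)+D_l(u_i)\lambda_l(u_j)^\top .
\]
The coefficients have changed by $O(q)$, and the jumps are fixed continuous kernels. So Steps 2 and 3 of Lemma \ref{lem:ric} apply on each interval between jumps, with $P$ taken from Lemma \ref{lem:fold}. Thus $P_N$ exists and has bounded, piecewise Lipschitz entries.

Lemma \ref{lem:conc} uses only the forward equation. Lemma \ref{lem:res} is a computation at a fixed time, valid away from the $t_l$. Both therefore remain true, and so does \eqref{poly}.

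{\em Step 2: the lotteries.} Define
\[
\Lambda_l(\x)=\frac1N\sum_j\lambda_l(u_j)\cdot\xi^j(t_l,\x),\qquad q_l(\x)=\min\{2q,(q+\Lambda_l(\x))^+\}.
\]
The $l$-th lottery succeeds if a signal revealed at $t_l$ is below $q_l(\X_{t_l})$. At the first success, all players switch to the corresponding continuation strategy. Until then they use a feedback vector $\ba$, which we now construct.

The residual of $W$ at $t_l$ is
\[
\RR^i_l=(1-q_l)W^i(t_l)+q_lJ^i_l-W^i(t_l-).
\]
Let $\GG^l$ be the set where $|\Lambda_l|\le q$ and $|J^i_l(\x)-V_l^i(t_l,x_i)|\le c^i_l$ for all $i$. We have $W^i(t_l-)-W^i(t_l)=(q+\Lambda_l)D^i_l(x_i)$. So on $\GG^l$,
\begin{equation}\label{lot}
|\RR^i_l|=q_l\,\big|J^i_l-W^i(t_l)-D^i_l(x_i)\big|\le C_3\,q\,(c^i_l+q+\Theta).
\end{equation}
Add $C_3q\sum_l(c^i_l+q)$ to $\bar b^i$ in \eqref{theta}. Since $\tau'>\tau_0/2$, \eqref{poly} still gives $\bar\theta=O(N^{-\tau_0})$.

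Let $v$ solve the auxiliary Nash system, with the jump conditions
\[
v^i(t_l-)=(1-q_l)v^i(t_l)+q_lJ^i_l-\ind_{(\GG^l)^c}\RR^i_l,
\]
and put $\alpha^i=a^{*i}(\Delta^iv^i)$. Lemma \ref{lem:ver}, applied between consecutive jumps, shows that $v$ is uniformly bounded. It also shows that $\ba$ is an exact equilibrium of the following game. Players pay the auxiliary costs, they pay $-\ind_{(\GG^l)^c}\RR_l^i$ before the $l$-th draw, and at a success the game stops with final cost $J^i_l$.

For $w=v-W$ we have
\[
w^i(t_l-)=(1-q_l)w^i(t_l)+\ind_{\GG^l}\RR^i_l .
\]
The Feynman--Kac formula for \eqref{weq} thus acquires factors $1-q_l\in[0,1]$ and $n$ extra terms bounded by \eqref{lot}. For large $N$ we have $nC_3q\le\kappa$, so \eqref{FK} still holds, including for the left limits at the $t_l$. The continuity argument therefore passes across the jumps, and the conclusions of Lemma \ref{lem:comp} hold.

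{\em Step 3: the estimates.} Our strategies depend only on time, on the configuration and on the finitely many lottery outcomes. By backward induction and Lemma \ref{lem:ver}(i), each player has a best response of the same form, with uniformly bounded rates. Let $i=i_N$ be any sequence of players. Let $\beta$ be the feedback that her best response uses before the first success.

Let $\X$ and $\X^\beta$ start from $\bm Y$ and follow $\ba$ and $[\ba^{-i};\beta]$ up to time $T$, ignoring the lotteries. Both feedback vectors are tame. Apply \eqref{conc} with $r=N^{-\tau}$, together with the closeness of $\bm Y$. At each time $t$, both chains are then $\tau$-close to $\pi^q_t$, uniformly in $t$. Since $\pi^q_{t_l}(\Lambda_l)=0$ and $N^{-\tau}=o(q)$, the bound $|\Lambda_l|\le q$ fails with negligible probability.

Moreover $|\pi^q_t(f)-\pi_t(f)|\le Cq$ when $\Lip f\le1$. So at time $t_l$ both chains are $\tau'$-close to $\pi_{t_l}$, which is the initial product law of $(V_l,m_l)$. The induction hypothesis therefore applies to them. It follows that $\E\,\mathsf n(\bm Y)$ is negligible, where
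\[
\mathsf n(\x)=\int_{t_0}^T\PP_{\x}(\X_t\notin\GG_t)\,dt+\PP_{\x}(\X_T\notin\GG_T)+\sum_l\PP_{\x}(\X_{t_l}\notin\GG^l).
\]
The same holds for the analogous function $\mathsf n^\beta$ built from $\X^\beta$.

The actual process agrees with $\X$, or with $\X^\beta$ under the deviation, until the first success. Each success has conditional probability at most $2q$. Comparing with the auxiliary game, we get $|J^i-v^i(t_0)|\le C\mathsf n$. After a success at $t_l$, the deviating player pays $J^i_l-\e^i_l$. So her total cost from $\x$ is at least
\[
v^i(t_0,\x)-C\mathsf n^\beta(\x)-2q\sum_l\E_{\x}\,\e^i_l(\X^\beta_{t_l}).
\]
Consequently
\[
\E\,\e^i(\bm Y)\le C\,\E(\mathsf n+\mathsf n^\beta)(\bm Y)+2q\sum_l\E\,\e^i_l(\X^\beta_{t_l})=O\big(qN^{-k\tau_0/2}\big).
\]
Choosing for $i_N$ the worst player proves (i) for $k+1$.

By Markov's inequality and closeness, $\mathsf n(\bm Y)+\Theta(t_0,\bm Y)\le q$ outside an event of negligible probability. Lemma \ref{lem:comp} and \eqref{dom} then give (ii), with $c^i=\bar b^i+Cq$. Finally, start from $\pi_{t_0}$. Some lottery succeeds with probability at most $2nq$. By tameness and \eqref{mean}, the left side of \eqref{approach} is $O(q+\bar\theta)$, which tends to zero.
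\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fold}]
By the bounded differences inequality, $\X_0$ is $\tau_0$-close to $\pi_0$. Apply Lemma \ref{lem:ind} with $t_0=0$ and $\tau=\tau_0$, replacing $k$ by an integer larger than $2k/\tau_0$.
\end{proof}

\end{document}
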